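\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}

\title{Stopping a closed string by a load on a prescribed path:\\ the sharp constant and the sharp remainder exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lokutsievskiy and Ovseevich found an asymptotic formula, with relative error $O(T^{-1/2})$, for the minimum time $T$ in which a bounded load at a fixed point stops an even state of a closed string. We drop evenness and let the load travel, slower than the waves, along a path prescribed in advance. Consider the states with zero mean displacement and velocity whose Riemann invariants are bounded by $R\ge1$. A fixed load stops the even ones within time $(2\pi+o(1))R$. We prove that for every path some state of this class needs time at least $4\pi R+\sqrt R$. The constant $4\pi$ and the exponent $1/2$ are both sharp. For each $\varepsilon>0$ we construct an arbitrarily slow path for which the stopping time of every state with bounded Riemann invariants is $\T+O((1+\T)^{1/2+\varepsilon})$. Here $\T$ is given by a variational formula, and $\T\le4\pi R$ on the above class. The path is assembled from M\"obius maps supplied by Hecke operators.

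\medskip\noindent
\textsc{Keywords}: string control, minimum time, moving load, reachable sets, expanders

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B05, 35L05, 05C50.
\end{abstract}

\section{Introduction}

The object of this paper is a closed string under a bounded load whose point of application moves:
\begin{equation}\label{system}
h_{tt}-h_{xx}=u(t)\,\delta(x-\gamma(t)),\qquad |u|\le1,\qquad x\in\SI=\R/2\pi\Z .
\end{equation}
A \emph{path} is a Lipschitz function $\gamma:[0,\infty)\to\R$ with $|\dot\gamma|\le v$ for some $v<1$. The path is fixed beforehand, and the control is $u$. Given a Lipschitz displacement $h_0$ and a bounded velocity $h_1$, with no symmetry assumed, we want to stop the string as soon as possible:
\[
T\to\inf,\qquad (h,h_t)|_{t=0}=(h_0,h_1),\qquad (h,h_t)|_{t=T}=(0,0).
\]

Write $\langle\cdot\rangle$ for the mean value over $\SI$ or $\SI^2$. The norms $\|\cdot\|_p$ on these spaces refer to the normalized measure. We describe a state by its Riemann invariants and its mean displacement:
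\[
F(x)=(h_0'-h_1)(-x),\qquad G(y)=-(h_0'+h_1)(y),\qquad f=\langle h_0\rangle .
\]
Thus a \emph{state} is a triple $(F,G,f)\in L_\infty(\SI)\times L_\infty(\SI)\times\R$ with $\langle F\rangle=\langle G\rangle$. It is even exactly when $F=G$. The value of the problem is denoted by $T_\gamma(F,G,f)\in[0,\infty]$. Pure oscillations of amplitude at most $R$ form the set
\[
\B_R=\big\{(F,G,0):\ \langle F\rangle=\langle G\rangle=0,\ \|F\|_\infty\le R,\ \|G\|_\infty\le R\big\}.
\]

\subsection{General strategy}

The case of even states and $\gamma\equiv0$ was studied by Fedorov and Ovseevich \cite{FO} and by Lokutsievskiy and Ovseevich \cite{LO}. After time reversal, \cite[Theorem 2]{LO} gives the stopping time $T$ by an algebraic formula, uniformly in the state, with relative error $O(T^{-1/2})$. For the even states in $\B_R$ the worst time is asymptotic to $2\pi R$. A load at the origin does not act on the odd part of the state, so to remove evenness one has to move the load. We ask how good a theorem of the same kind can then be.

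Controllability by a moving point was investigated by Khapalov \cite{Kh} and Castro \cite{Ca}; for several fixed points see the recent paper \cite{AS}. These works do not concern the minimum time under the constraint $|u|\le1$, and we know of no published asymptotics of this time for a moving load.

Our method rests on the following picture. At time $t$ the load touches one characteristic of each family, with labels
\[
\alpha(t)=t-\gamma(t),\qquad\beta(t)=t+\gamma(t).
\]
Regard the instant $t$ as an edge joining $\alpha(t)$ to $\beta(t)$. The interval $[0,T]$ becomes a bipartite graph on two copies of $\SI$, of degree comparable to $T$. A control that stops the string is a flow in this graph, so the stopping time is governed by its cuts. Large graphs of degree $d$ can be bisected by cutting a fraction $\frac12-cd^{-1/2}$ of the edges \cite{Al}. A continuous form of this fact gives our lower bound.

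To approach that bound, the graph must be an almost optimal expander, although its edges come from increasing maps of the circle. Monotone expanders were first constructed, from M\"obius maps, by Bourgain and Yehudayoff \cite{BY}; see also \cite{BISG}. We need estimates at all frequencies, and take them from Hecke operators, as Lubotzky, Phillips and Sarnak did on the sphere \cite{LPS}. We then improve the expansion by the method of Ben-Aroya and Ta-Shma \cite{BT,TS}, which was extended to operators in \cite{JMRW}. The mean displacement $f$ makes the order of the edges in time matter, so we need a version of this method for ordered sums with oscillating coefficients. It is proved below. The only deep result used without proof is the bound \eqref{hecke} for Hecke operators.

\subsection{Outline}

We prove two theorems. By Theorem~\ref{thm:lower}, for every path and every $R\ge1$ some state in $\B_R$ needs time at least $4\pi R+\sqrt R$. By Theorem~\ref{thm:upper}, for each $\varepsilon>0$ there is an arbitrarily slow path for which an analogue of the formula of \cite{LO} holds uniformly over all states, with relative error $O(T^{-1/2+\varepsilon})$. Consequently, for each fixed $v\in(0,1)$,
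\[
\inf_{|\dot\gamma|\le v}\ \sup_{\B_R}\,T_\gamma=4\pi R+R^{1/2+o(1)},\qquad R\to\infty .
\]
So giving up evenness doubles the worst stopping time and forces a second term with exponent $1/2$. The material is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:support} computes the support functions and shows that piecewise uniform motions cannot stop all states.
\item Section~\ref{sec:lower} contains the lower bounds, including one for paths chosen after the state is known.
\item In Section~\ref{sec:limit} we average the system and find its Bellman function $\T$.
\item Sections~\ref{sec:hecke} and~\ref{sec:path} construct a sequence of M\"obius maps and turn it into a path.
\item Section~\ref{sec:compare} compares the true support functions with the averaged ones, and Section~\ref{sec:time} deduces the formula for the stopping time.
\end{enumerate}

\section{Support function and first properties}\label{sec:support}

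Since $\dot\alpha,\dot\beta\in[1-v,1+v]$, a change of variable gives
\begin{equation}\label{trace}
\int_I|\Phi(\alpha(t))|\D t+\int_I|\Phi(\beta(t))|\D t\le C_v(1+|I|)\,\|\Phi\|_1
\end{equation}
for every interval $I\subset[0,\infty)$ and every $\Phi\in L_1(\SI)$. Let $D(T)$ be the set of states that can be stopped by time $T$. It increases with $T$. We pair a state with $(\Phi,\Psi,\phi)\in L_1(\SI)\times L_1(\SI)\times\R$ by the formula $2\pi(\langle F\Phi\rangle+\langle G\Psi\rangle+f\phi)$.

\begin{proposition}\label{prop:support}
The set $D(T)$ is convex, symmetric and weak$^*$-compact. Its support function is
\[
s_T(\Phi,\Psi,\phi)=\int_0^T|\Phi(\alpha(t))+\Psi(\beta(t))+\phi t|\D t .
\]
\end{proposition}

\begin{proof}
Every smooth free wave on $\SI$ has the form $\varphi=\Phi(t-x)+\Psi(t+x)+\phi t$. By \eqref{system},
\[
\frac{d}{dt}\int_\SI(h_t\varphi-h\varphi_t)\D x=u(t)\varphi(\gamma(t),t).
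\]
Integration by parts shows that at $t=0$ the integral equals minus the pairing. The Cauchy data of $\varphi$ at time $T$ are arbitrary. Hence $u$ stops the string at time $T$ if and only if
\[
2\pi\big(\langle F\Phi\rangle+\langle G\Psi\rangle+f\phi\big)=\int_0^Tu(t)\big(\Phi(\alpha)+\Psi(\beta)+\phi t\big)\D t
\]
for all smooth $\Phi,\Psi$ and all $\phi$. By \eqref{trace}, the map $(\Phi,\Psi,\phi)\mapsto\Phi(\alpha)+\Psi(\beta)+\phi t$ is bounded from $L_1\times L_1\times\R$ to $L_1(0,T)$. So $D(T)$ is the image of the unit ball of $L_\infty(0,T)$ under the adjoint map, and all the assertions follow.
\end{proof}

The simplest paths do not even make the stopping time finite. The reason is the classical one, that actions of amenable groups have almost invariant sets \cite{Sch}.

\begin{proposition}\label{prop:affine}
Suppose that the path $\gamma$ is piecewise affine, with finitely many pieces on each bounded interval. Then $T_\gamma=\infty$ for some state in $\B_1$.
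\end{proposition}

\begin{proof}
Otherwise the closed sets $D(1),D(2),\dots$ cover $\B_1$. By Baire's theorem, convexity and symmetry, $D(T)\supset\B_r$ for some $T$ and $r>0$. Using the states with $G=0$, we get for all $\Phi\in L_1(\SI)$
\begin{equation}\label{poincare}
\int_0^T|\Phi(\alpha)-\Phi(\beta)|\D t\ge2\pi r\min_c\|\Phi-c\|_1\ge\pi r\,\big\langle|\Phi(x)-\Phi(y)|\big\rangle .
\end{equation}
Reduce $\alpha$ and $\beta$ to $[0,2\pi)$. Then $[0,T]$ splits into finitely many intervals, on each of which $\beta=a(\alpha)$ for an invertible affine map $a$ of $\R$. These maps generate a solvable, hence amenable, group. Given $\eta>0$, choose a finite nonempty subset $\Lambda$ of this group with $|\Lambda a\mathbin{\triangle}\Lambda|\le\eta^2|\Lambda|$ for each of the maps $a$.

Let $\zeta$ take independent standard Gaussian values on the intervals $[j/k,(j+1)/k)$, $j\in\Z$, and put
\[
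\Phi(x)=|\Lambda|^{-1/2}\sum_{g\in\Lambda}\zeta(gx),\qquad0\le x<2\pi .
\]
Two different affine maps agree at one point at most. So for almost every $x$ with $x,ax\in[0,2\pi)$, the variance of $\Phi(ax)-\Phi(x)$ is at most $\eta^2$ once $k$ is large. Likewise, for almost every $(x,y)$, the difference $\Phi(x)-\Phi(y)$ is a centred Gaussian of variance $2$ once $k$ is large. Take expectations in \eqref{poincare} and let $k\to\infty$. Dominated convergence gives $\eta T\ge2\sqrt\pi\,r$, which is false for small $\eta$.
\end{proof}

\section{Lower estimates of the stopping time}\label{sec:lower}

Let $\Phi$ and $\Psi$ take the values $\pm1$ and have mean zero. The state $(R\Phi,R\Psi,0)$ lies in $\B_R$, and its pairing with $(\Phi,\Psi,0)$ equals $4\pi R$. Since $|\Phi(\alpha)+\Psi(\beta)|=1+\Phi(\alpha)\Psi(\beta)$, Proposition~\ref{prop:support} gives
\begin{equation}\label{cut}
(R\Phi,R\Psi,0)\in D(T)\quad\Longrightarrow\quad4\pi R\le T+\int_0^T\Phi(\alpha)\Psi(\beta)\D t .
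\end{equation}
We make the last integral negative by the random sign argument familiar from the Gale--Berlekamp switching game.

\begin{theorem}\label{thm:lower}
For every path $\gamma$ and every $R\ge1$ there is a state in $\B_R$ with $|F|=|G|=R$ and
\[
T_\gamma(F,G,0)\ge4\pi R+\sqrt R .
\]
\end{theorem}

\begin{proof}
Put $T=4\pi R+\sqrt R$. For bounded $\Phi$ and almost every $y\in\SI$ define
\[
P\Phi(y)=\sum_{t\in[0,T]:\ \beta(t)\equiv y}\frac{\Phi(\alpha(t))}{\dot\beta(t)},\qquad\text{so that}\qquad\int_0^T\Phi(\alpha)\Psi(\beta)\D t=\int_\SI\Psi\,P\Phi\D y .
\]
The sum has at most $T/\pi+1\le T/2$ terms, and $\int_\SI P1\D y=T$.

Divide $\SI$ into $k$ equal arcs, and let $\Phi_0$ take independent uniform random signs on them. Then $P\Phi_0(y)$ is a sum of independent signs with nonnegative coefficients. At most $T/2$ coefficients are nonzero, and they add up to $P1(y)$. The Khintchine inequality with the constant $1/\sqrt3$ and the Cauchy inequality give $\E|P\Phi_0(y)|\ge P1(y)/\sqrt{3T/2}$. Therefore
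\begin{equation}\label{khintchine}
\E\int_\SI|P\Phi_0|\D y\ge\sqrt{2T/3}.
\end{equation}

Let $c$ be a median of $P\Phi_0$. Choose $\Psi=\pm1$ with mean zero and with $\Psi=-\sign(P\Phi_0-c)$ wherever $P\Phi_0\ne c$. Since $2\pi|c|\le\int_\SI|P\Phi_0-c|\D y+|\int_\SI P\Phi_0\D y|$, we have
\[
-\int_\SI\Psi\,P\Phi_0\D y=\int_\SI|P\Phi_0-c|\D y\ge\frac12\int_\SI|P\Phi_0|\D y-\frac12\Big|\int_\SI P\Phi_0\D y\Big| .
\]
Change the sign of $\Phi_0$ on a set of length $\pi|\langle\Phi_0\rangle|$ to obtain a function $\Phi=\pm1$ with mean zero. By \eqref{trace},
\[
\int_0^T\Phi(\alpha)\Psi(\beta)\D t\le-\frac12\int_\SI|P\Phi_0|\D y+\frac12\Big|\int_0^T\Phi_0(\alpha)\D t\Big|+C_v(1+T)|\langle\Phi_0\rangle| .
\]
For fixed $T$, each of the last two terms is the modulus of a sum of $k$ independent signs with coefficients $O(1/k)$. Their expectations tend to zero as $k\to\infty$. By \eqref{khintchine}, the first term has expectation at most $-\sqrt{T/6}$. So for large $k$ some realization satisfies
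\[
\int_0^T\Phi(\alpha)\Psi(\beta)\D t\le-\tfrac13\sqrt T<-\sqrt R .
\]
By \eqref{cut}, the state $(R\Phi,R\Psi,0)$ is not in $D(T)$.
\end{proof}

\begin{remark}
The set $D(T)$ is weak$^*$-closed, so a sufficiently high Fej\'er mean of this state is also outside it. Thus the bound holds for some smooth state in $\B_R$ as well.
\end{remark}

For a slow load the leading term hardly changes if the path may depend on the state.

\begin{proposition}\label{prop:adaptive}
For every $R\ge1$ there is a state in $\B_R$ such that $T_\gamma\ge(4\pi R-1)/(1+v)$ for all $v<1$ and all paths with $|\dot\gamma|\le v$.
\end{proposition}

\begin{proof}
Take $\Phi=\sign\sin x$ and $\Psi=\sign\sin ky$ with an integer $k\ge10\pi R$. Suppose that $(R\Phi,R\Psi,0)\in D(T)$ with $T\le4\pi R$. Then $[0,T]$ splits into at most $2T/\pi+2\le10R$ intervals on which $\Phi(\alpha)$ is constant. The integral of $\Psi(\beta)\dot\beta$ over any interval is at most $\pi/k$ in modulus. Writing $1=\dot\beta-\dot\gamma$, we get $\int_0^T\Phi(\alpha)\Psi(\beta)\D t\le1+vT$. Now apply \eqref{cut}.
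\end{proof}

\section{The limit Bellman function}\label{sec:limit}

We shall make the point $(\alpha(t),\beta(t))$ equidistributed in the torus $\SI^2$. The expected approximation to $s_T$ is therefore
\[
\bar s_T(\Phi,\Psi,\phi)=\int_0^T\big\langle|\Phi(x)+\Psi(y)+\phi t|\big\rangle\D t .
\]
This is the support function of the weak$^*$-compact convex set $\bar D(T)$ of states whose pairing with every $(\Phi,\Psi,\phi)$ equals $\int_0^T\langle U\cdot(\Phi(x)+\Psi(y)+\phi t)\rangle\D t$ for some function $U(x,y,t)$ with $|U|\le1$. The sets $\bar D(T)$ increase with $T$. Put
\[
\T(F,G,f)=\inf\{T\ge0:(F,G,f)\in\bar D(T)\}.
\]
Say that $W\in L_\infty(\SI^2)$ has \emph{marginals} $F,G$ if its mean over $y$ is $F(x)$ and its mean over $x$ is $G(y)$.

\begin{proposition}\label{prop:limit}
The value $\T(F,G,f)$ is the infimum of those $T$ for which some $W$ with marginals $F,G$ satisfies
\begin{equation}\label{bellman}
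2\pi\|W\|_\infty\le T,\qquad2\,\big|2f-T\langle F\rangle\big|\le\frac{T^2}{2\pi}-2\pi\langle W^2\rangle .
\end{equation}
\end{proposition}

\begin{proof}
A function $U$ produces the state $(F,G,f)$ exactly when $W=\frac1{2\pi}\int_0^TU\D t$ has marginals $F,G$ and
\begin{equation}\label{moment}
2\pi f-\pi T\langle F\rangle=\Big\langle\int_0^T(t-T/2)\,U\D t\Big\rangle .
\end{equation}
Necessarily $2\pi|W|\le T$. Fix such a $W$, and put $a=T/2-\pi W$ and $U_+=\sign(t-a)$. Then $U_+$ gives this $W$, and for any other $U$ that gives it,
\[
\int_0^T(t-T/2)(U_+-U)\D t=\int_0^T(t-a)(U_+-U)\D t\ge0 .
\]
So the right side of \eqref{moment} is maximal for $U_+$, where it equals $\langle a(T-a)\rangle=T^2/4-\pi^2\langle W^2\rangle$. The reflection $t\mapsto T-t$ gives the minimum, which is the opposite number. Convex combinations give all intermediate values. This is the second condition in \eqref{bellman}.
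\end{proof}

If $W$ is replaced by $F$, then \eqref{bellman} becomes the formula of \cite[Theorem 2]{LO}, with the sign of $\langle F\rangle$ changed by time reversal. The scaling is also the same: $\T(\lambda F,\lambda G,\lambda^2f)=\lambda\T(F,G,f)$ for $\lambda>0$. The choice $W=F(x)+G(y)-\langle F\rangle$ shows that $\T$ is finite. On $\B_R$ the second inequality in \eqref{bellman} follows from the first, and the same choice gives
\begin{equation}\label{fourpi}
2\pi\max\{\|F\|_\infty,\|G\|_\infty\}\le\T(F,G,0)\le4\pi R\qquad\text{on }\B_R .
\end{equation}

\section{Hecke operators and M\"obius maps}\label{sec:hecke}

The group $SL_2(\R)$ acts on the hyperbolic disc, and by M\"obius maps on its boundary, which we identify with $\SI$. The stabilizer $K$ of the centre acts by rotations. Let $|g|$ be the hyperbolic distance from the centre to its image under $g$. Then $|g^{-1}|=|g|$ and $|g_1g_2|\le|g_1|+|g_2|$. The derivative of $g$ on $\SI$ is a Poisson kernel:
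\begin{equation}\label{poisson}
g'(x)=\sum_{k\in\Z}r^{|k|}e^{ik(x-x_g)},\qquad r=\tanh(|g|/2),\qquad e^{-|g|}\le g'\le e^{|g|}.
\end{equation}
On the complex space $L_2^0(\SI)$ of functions with mean zero define
\[
\rho_0(g)\Psi=\Psi\circ g-\langle\Psi\circ g\rangle,\qquad\rho_1(g)\Psi=g'\cdot(\Psi\circ g).
\]
Statements about $\rho$ are meant for $\rho_0$ and $\rho_1$ simultaneously. We have $\rho(g_1g_2)=\rho(g_2)\rho(g_1)$ and $\|\rho(g)\|\le e^{|g|/2}$. Also $\|\rho_0(g)-\rho_1(g)\|\le C|g|$ when $|g|\le1$.

Let $\Gamma=SL_2(\Z)$, and normalize the Haar measure so that $\Gamma\backslash SL_2(\R)$ has volume one. For a prime $p$ let $\mathcal M_p$ be the set of integer matrices of determinant $p$, divided by $\sqrt p$. It consists of $p+1$ cosets $\Gamma m$. The Hecke operator on $L_2(\Gamma\backslash SL_2(\R))$ is $\mathcal H_pA(g)=\frac1{p+1}\sum_{m\in\Gamma\backslash\mathcal M_p}A(mg)$. We use the known estimate
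\begin{equation}\label{hecke}
\Big\|\mathcal H_pA-\int A\Big\|_{L_2}\le Cp^{-1/4}\|A\|_{L_2}
\end{equation}
with an absolute constant $C$; see \cite{COU}. (By the bound of Kim and Sarnak \cite{KS}, it holds even with $p^{-1/2+7/64}$.)

\begin{lemma}\label{lem:base}
There is an absolute constant $C$ with the following property. For every integer $q\ge2$ there are elements $m(a)\in SL_2(\R)$, indexed by $a\in\Z/q^{25}\Z$, such that
\[
|m(a)|\le2/q,\qquad\Big\|q^{-25}\sum_a\rho(m(a))\Big\|\le C/q .
\]
\end{lemma}

\begin{proof}
We may assume that $q$ is large, since for bounded $q$ the identity element will do. Take a prime $p\in[q^{12},2q^{12}]$ and a point $o\in\SI$. The set $O=\{g:|g|\le1/q\}$ is invariant under $K$ on both sides, and $\vol O\asymp q^{-2}$.

For $\Phi,\Psi\in L_2(\SI)$ put $a(g)=1_O(g)\Psi(go)$ and $b(g)=1_O(g)\Phi(go)$. Left $K$-invariance gives $\int a=\langle\Psi\rangle\vol O$ and $\int|a|^2=\|\Psi\|_2^2\vol O$, and similarly for $b$. The periodization $A(g)=\sum_{m\in\Gamma}a(mg)$ has at most $\#\{m\in\Gamma:|m|\le1\}$ nonzero terms at each point. Hence $\|A\|_{L_2}\le C\|a\|_{L_2}$, and the same holds for the periodization $B$ of $b$. Unfolding gives
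\[
\int(\mathcal H_pA)\,B=\frac1{p+1}\sum_{m\in\mathcal M_p}\int_{O_m}\Psi(mgo)\Phi(go)\D g,\qquad O_m=O\cap m^{-1}O .
\]
Apply \eqref{hecke} and divide by $(\vol O)^2$. Since $p^{-1/4}/\vol O\le C/q$, we obtain
\begin{equation}\label{unfold}
\bigg|\sum_{m\in\mathcal M_p}\frac1{(p+1)(\vol O)^2}\int_{O_m}\Psi(mgo)\Phi(go)\D g-\langle\Phi\rangle\langle\Psi\rangle\bigg|\le\frac Cq\|\Phi\|_2\|\Psi\|_2 .
\end{equation}

Put $c_m=\vol O_m/((p+1)(\vol O)^2)$. The case $\Phi=\Psi=1$ shows that $|\sum c_m-1|\le C/q$. If $c_m\ne0$, then $|m|\le2/q$. The set $O_m$ is right $K$-invariant, so for $Z\in L_1(\SI)$
\[
\int_{O_m}Z(go)\D g=\int_{O_m}\langle Z\circ g\rangle\D g .
\]
By \eqref{poisson}, $|\langle Z\circ g\rangle-\langle Z\rangle|\le C\|Z\|_1/q$ for $g\in O$. Taking $Z=\Phi\cdot(\Psi\circ m)$ in \eqref{unfold}, we find
\[
\Big|\sum_mc_m\langle\Phi\cdot(\Psi\circ m)\rangle\Big|\le\frac Cq\|\Phi\|_2\|\Psi\|_2\qquad\text{for }\Phi,\Psi\in L_2^0(\SI).
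\]
Thus $\|\sum c_m\rho_0(m)\|\le C/q$, and the same follows for $\rho_1$.

When $c_m\ne0$, the integer matrix $\sqrt p\,m$ has entries bounded by $C\sqrt p$. So there are at most $Cp^2\le4Cq^{24}$ such $m$. Normalize their weights $c_m$ and round them to a probability vector with entries in $q^{-25}\Z$. The total change is at most $C/q$. Listing each $m$ with the resulting multiplicity proves the lemma.
\end{proof}

This gives a small power saving in the number of maps. Suitable products of these maps have almost square root cancellation.

\begin{proposition}\label{prop:sequence}
Let $\theta>1/2$ and $v>0$. There are an integer $\kappa\ge1$, a constant $C$ and elements $g_1,g_2,\dots$ of $SL_2(\R)$ such that $|g_n|\le\min\{v,Cn^{-1/\kappa}\}$ and
\begin{equation}\label{twisted}
\Big\|\sum_{n=1}^Ne^{i\xi n}\rho(g_n)\Big\|\le CN^\theta\qquad\text{for all }N\ge1,\ \xi\in\R .
\end{equation}
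\end{proposition}

\begin{proof}
Choose an integer $s\ge2$ with $(s+26)/(2s+25)<\theta$, and put $\kappa=2s^2+25s$. Constants may now depend on $s$ and $\theta$. We first construct, for each $q\ge2$, a finite sequence of length $d=q^\kappa$.

Let $V=(\Z/q^{25}\Z)^s$ and $\lambda=C_1\sqrt{\log q}/q$, where $C_1$ is large. Then the average in Lemma~\ref{lem:base} has norm at most $\lambda$. Moreover, there are $r_j\in V$, $0\le j<q^2$, such that
\begin{equation}\label{bias}
\Big|q^{-2}\sum_je^{i\xi j}\chi(r_j)\Big|\le\lambda
\end{equation}
for all real $\xi$ and all nontrivial characters $\chi$ of $V$. Indeed, choose the $r_j$ independently and uniformly. For fixed $\xi$ and $\chi$, by Hoeffding's inequality, the left side exceeds $\lambda/2$ with probability at most $4\exp(-q^2\lambda^2/16)$. Take a union bound over the characters and over $q^4$ equally spaced values of $\xi\in\SI$. Passing to an arbitrary $\xi$ costs at most $\pi/q^2\le\lambda/2$.

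Enumerate $V$ as $w_0,\dots,w_{|V|-1}$. Each integer $n\in[0,d)$ has a unique expansion
\[
n=b+|V|\sum_{k=1}^{s^2}j_kq^{2(k-1)},\qquad0\le b<|V|,\quad0\le j_k<q^2 .
\]
For $z\in V$ let $z^{(k)}$ be its coordinate with number $k$ modulo $s$. Define
\[
a_k=(w_b+r_{j_1}+\dots+r_{j_k})^{(k)},\qquad\tilde g_n=m(a_{s^2})\cdots m(a_1).
\]
Then $|\tilde g_n|\le2s^2/q$.

Consider functions $\varphi:V\to L_2^0(\SI)$, with the $L_2$ norm for the uniform probability measure on $V$. Let $J$ be the averaging over $V$, and let
\[
M_k\varphi(z)=\rho\big(m(z^{(k)})\big)\varphi(z),\qquad S_k\varphi(z)=q^{-2}\sum_j\exp\big(i\xi|V|q^{2(k-1)}j\big)\varphi(z+r_j).
\]
For $\Psi\in L_2^0(\SI)$, regarded as a constant function on $V$, the definitions give
\begin{equation}\label{product}
\frac1d\sum_{n=0}^{d-1}e^{i\xi n}\rho(\tilde g_n)\Psi=\frac1{|V|}\sum_be^{i\xi b}\,(S_1M_1\cdots S_{s^2}M_{s^2}\Psi)(w_b).
\end{equation}
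We have $\|M_k\|\le2$. The operator $S_k$ is diagonal in the characters of $V$, so by \eqref{bias} it equals $\omega_kJ+E_k$ with $|\omega_k|\le1$ and $\|E_k\|\le\lambda$. We claim that
\begin{equation}\label{block}
\|S_1M_1\cdots S_sM_s\|\le C\lambda^{s-1}.
\end{equation}

Expand each $S_k$ into its two summands. A term with at most one factor $J$ contains at least $s-1$ factors $E_k$, so it obeys this bound. Group the other terms by the first position $k$ and the last position $l>k$ at which $J$ occurs. The sum of such a group contains $(k-1)+(s-l)$ factors of type $E$ outside the central factor
\[
J\,M_kS_{k+1}M_{k+1}\cdots S_{l-1}M_{l-1}\,J .
\]
In this factor fix the shifts $r_j$ used by $S_{k+1},\dots,S_{l-1}$. The operators $M_k,\dots,M_{l-1}$ then read $l-k$ different coordinates of a uniform point of $V$, each translated by a constant. These coordinates are independent and uniform. So the average over $V$ is the $(l-k)$-th power of the average in Lemma~\ref{lem:base}. Averaging over the shifts, with coefficients of modulus one, shows that the central factor has norm at most $\lambda^{l-k}$. The exponents add up to $s-1$, which proves \eqref{block}.

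The same argument applies to each of the $s$ consecutive blocks in \eqref{product}. Hence
\[
\Big\|\sum_{n=0}^{d-1}e^{i\xi n}\rho(\tilde g_n)\Big\|\le Cd\lambda^{s^2-s}\le Cq^{s^2+26s}(\log q)^{s^2/2}\qquad\text{for all }\xi .
\]
A partial sum over $n<N$ is the convolution in $\xi$ of the full sum with a Dirichlet kernel, whose $L_1$ norm is at most $C\log d$. By the choice of $s$, all partial sums therefore have norm at most $Cd^\theta$.

Now write the sequences for $q=2,4,8,\dots$ one after another, and call the result $g_1,g_2,\dots$. If $g_n$ belongs to the sequence with parameter $q$, then $2^{-\kappa}q^\kappa\le n\le2q^\kappa$. This gives $|g_n|\le Cn^{-1/\kappa}$, and summing a geometric progression gives \eqref{twisted}. Finally, replace the finitely many $g_n$ with $|g_n|>v$ by the identity. This changes only the constant.
\end{proof}

\section{Construction of the path}\label{sec:path}

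Fix $\theta\in(1/2,1)$ and $v\in(0,1)$. After decreasing $v$ we may assume that $1/v$ is an integer. From now on constants depend only on $\theta$ and $v$. Take $g_n$ and $\kappa$ from Proposition~\ref{prop:sequence}.

Lift a M\"obius map $g$ with $|g|\le v$ to an increasing map of $\R$. The formulas $t=(g(x)+x)/2$ and $\gamma_g=(g(x)-x)/2$ define an analytic $2\pi$-periodic function $\gamma_g(t)$, along which $\beta=g(\alpha)$. By \eqref{poisson}, $|\dot\gamma_g|=|g'-1|/(g'+1)\le v$. We call one period of this motion a \emph{loop}. For a function $H$ on the torus, and for any starting time of the loop,
\begin{equation}\label{loop}
\int_{\text{loop}}H(\alpha,\beta)\D t=2\pi\Big\langle H(x,gx)\,\frac{1+g'(x)}2\Big\rangle .
\end{equation}

A single loop does not spend equal time on all characteristics. To correct this we use the $2\kappa$ conjugates
\[
g_{n,j}(x)=g_n(x+\pi j/\kappa)-\pi j/\kappa,\qquad0\le j<2\kappa .
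\]
Their loops take total time $\ell=4\pi\kappa$. Let $\mu_n(H)$ be the time average of $H(\alpha,\beta)$ over these loops, and put $\sigma_n(H)=\mu_n(H)-\langle H\rangle$.

\begin{lemma}\label{lem:sigma}
If $H\in L_1(\SI^2)$ depends on only one of the two variables, then
\begin{equation}\label{marginal}
|\sigma_n(H)|\le Cn^{-2}\|H\|_1 .
\end{equation}
For all complex $\Phi,\Psi\in L_2(\SI)$, all $N\ge1$ and all real $\xi$,
\begin{equation}\label{mixing}
\Big|\sum_{n=1}^Ne^{i\xi n}\sigma_n\big(\Phi(x)\Psi(y)\big)\Big|\le CN^\theta\|\Phi\|_2\|\Psi\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{loop}, the densities of the two marginals of $\mu_n$ are the averages of $(1+g_n')/2$ and of $(1+(g_n^{-1})')/2$ over the shifts $\pi j/\kappa$. This averaging keeps only the frequencies in $2\kappa\Z$. By \eqref{poisson}, both densities differ from $1$ by at most $C|g_n|^{2\kappa}\le Cn^{-2}$. This is \eqref{marginal}.

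If $\Phi$ and $\Psi$ have mean zero, put $\Phi_j=\Phi(\cdot-\pi j/\kappa)$ and $\Psi_j=\Psi(\cdot-\pi j/\kappa)$. Then
\[
\sigma_n\big(\Phi(x)\Psi(y)\big)=\frac1{4\kappa}\sum_j\big\langle\Phi_j\cdot(\rho_0(g_n)+\rho_1(g_n))\Psi_j\big\rangle ,
\]
and \eqref{mixing} follows from \eqref{twisted}. In general, subtracting the means changes $\Phi(x)\Psi(y)$ by functions of one variable. Their contribution is summable by \eqref{marginal}.
\end{proof}

It remains to join the loops without losing much time. The uniform motion $\gamma=vt$, $0\le t\le2\pi/v$, goes once around the string; we call it a \emph{sweep}. Add a multiple of $2\pi$ to $\gamma_g$ so that $0\le\gamma_g(0)<2\pi$. Then $vt-\gamma_g(t)$ is nonpositive at $t=0$ and positive at $t=2\pi/v$. Hence it vanishes at some instant $t_g$.

The path $\gamma$ consists of rounds $k=1,2,\dots$. Round $k$ is one sweep with interruptions. For each $g=g_{n,j}$ with $(k-1)^2<n\le k^2$ and $0\le j<2\kappa$, the sweep is suspended when its own parameter reaches $t_g$. The load then performs the loop $\gamma_g|_{[t_g,t_g+2\pi]}$, which returns it to the same point. Loops with equal $t_g$ are performed in any order.

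The path is continuous and piecewise analytic, and $|\dot\gamma|\le v$. The durations of all loops and sweeps are multiples of $2\pi$. So the true time is always congruent modulo $2\pi$ to the parameter of the current piece, and the insertions do not alter the curve that a piece traces on the torus. Round $k$ ends at time $\ell k^2+2\pi k/v$. In particular,
\begin{equation}\label{stamp}
|t-\ell n|\le Ck\qquad\text{during the loops of the maps }g_{n,j}\text{ in round }k .
\end{equation}

\section{Limit behavior of the support functions}\label{sec:compare}

In the next estimate the error is measured by the derivative of $\bar s_T$ with respect to $T$. This will allow us to convert it into an error in time with no further loss.

\begin{proposition}\label{prop:compare}
For the path of Section~\ref{sec:path} there is a constant $C_0$ such that, for all $T\ge1$ and all real $(\Phi,\Psi,\phi)\in L_1(\SI)\times L_1(\SI)\times\R$,
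\[
|s_T(\Phi,\Psi,\phi)-\bar s_T(\Phi,\Psi,\phi)|\le C_0T^\theta\,\big\langle|\Phi(x)+\Psi(y)+\phi T|\big\rangle .
\]
\end{proposition}

\begin{proof}
Rename $\Phi-\langle\Phi\rangle$ and $\Psi+\langle\Phi\rangle+\phi T$ as $\Phi$ and $\Psi$, and put $\Theta=\Phi(x)+\Psi(y)$. The integrand becomes $|\Theta+\phi(t-T)|$, and the required bound becomes $C_0T^\theta\|\Theta\|_1$. The mean of $\Theta$ over $x$ is $\Psi$. Hence
\[
S:=\|\Phi\|_1+\|\Psi\|_1\le3\|\Theta\|_1 .
\]
For $t\in\R$ define a function on the torus by $H_t=|\Theta+\phi(t-T)|-|\phi(t-T)|$. Then
\begin{equation}\label{difference}
s_T-\bar s_T=\int_0^TH_t(\alpha(t),\beta(t))\D t-\int_0^T\langle H_t\rangle\D t ,
\end{equation}
and
\begin{equation}\label{Hbounds}
|H_t|\le|\Theta|,\qquad|\partial_tH_t|\le2|\phi|\cdot1\{|\phi(t-T)|\le|\Theta|\}.
\end{equation}

Let $k$ be the number of rounds completed by time $T$, and let $N=k^2$. Then $k\le\sqrt T$ and $0\le T-\ell N\le C\sqrt T$. Apart from the loops of these rounds, $[0,T]$ consists of $k$ sweeps and one interval of length at most $C\sqrt T$. By \eqref{trace}, applied to each reassembled sweep and to that interval, these parts contribute at most $C\sqrt T\,S$ to the first integral in \eqref{difference}.

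On the loops of the maps $g_{n,j}$ replace $H_t$ by $H_{\ell n}$. If $\phi=0$, nothing changes. Otherwise, by \eqref{stamp}, \eqref{Hbounds} and Fubini's theorem, the error is at most
\[
2|\phi|\int_\R\operatorname{mes}\big\{t\ge0:\ |t-\tau|\le C\sqrt T,\ |\Theta(\alpha(t),\beta(t))|\ge|\phi(\tau-T)|\big\}\D\tau .
\]
Apply \eqref{trace} to indicator functions. The last expression is at most
\[
C\sqrt T\,|\phi|\int_\R\Big(\big\langle1\{2|\Phi|\ge|\phi(\tau-T)|\}\big\rangle+\big\langle1\{2|\Psi|\ge|\phi(\tau-T)|\}\big\rangle\Big)\D\tau=4C\sqrt T\,S .
\]
So the first integral in \eqref{difference} differs from $\ell\sum_{n\le N}\mu_n(H_{\ell n})$ by at most $C\sqrt T\,S$. By \eqref{Hbounds}, the total variation of $H_t$ in $t$ is at most $4|\Theta|$. So the second integral differs from $\ell\sum_{n\le N}\langle H_{\ell n}\rangle$ by at most $C\sqrt T\,S$. It remains to prove that
\begin{equation}\label{remains}
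\Big|\sum_{n\le N}\sigma_n(H_{\ell n})\Big|\le CN^\theta S .
\end{equation}

Put $c_n=\phi(\ell n-T)$ and write
\[
H_{\ell n}=K_n+\big(|\Phi+c_n|-|c_n|\big)+\big(|\Psi+c_n|-|c_n|\big),\qquad K_n=|\Theta+c_n|-|\Phi+c_n|-|\Psi+c_n|+|c_n| .
\]
Each bracket depends on one variable, and they are bounded by $|\Phi|$ and $|\Psi|$. By \eqref{marginal} they contribute at most $CS$. For $K_n$ we use the classical identity
\begin{equation}\label{fourier}
|a|=\frac1\pi\int_\R\frac{1-\cos\xi a}{\xi^2}\D\xi=\frac1{2\pi}\int_\R\frac{|e^{i\xi a}-1|^2}{\xi^2}\D\xi .
\end{equation}
It gives
\[
K_n(x,y)=-\frac1\pi\operatorname{Re}\int_\R e^{i\xi c_n}\big(e^{i\xi\Phi(x)}-1\big)\big(e^{i\xi\Psi(y)}-1\big)\frac{\D\xi}{\xi^2}.
\]
The integral of the modulus is at most $\pi(|\Phi(x)|+|\Psi(y)|)$, so $\sigma_n$ may be taken inside. Since $c_n$ is affine in $n$, estimate \eqref{mixing} applies for each $\xi$. Together with \eqref{fourier} it yields
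\[
\Big|\sum_{n\le N}\sigma_n(K_n)\Big|\le CN^\theta\int_\R\Big(\|e^{i\xi\Phi}-1\|_2^2+\|e^{i\xi\Psi}-1\|_2^2\Big)\frac{\D\xi}{\xi^2}=2\pi CN^\theta S .
\]
This proves \eqref{remains}. As $N\le T$ and $\theta>1/2$, the proposition follows.
\end{proof}

\section{Approximate stopping time}\label{sec:time}

\begin{theorem}\label{thm:upper}
Let $v\in(0,1)$ and $\varepsilon>0$. There are a piecewise analytic path $\gamma$ with $|\dot\gamma|\le v$ and a constant $C$ such that every state $(F,G,f)$ can be stopped, and
\[
|T_\gamma(F,G,f)-\T(F,G,f)|\le C\big(1+\T(F,G,f)\big)^{1/2+\varepsilon},
\]
where $\T$ is given by Proposition~\ref{prop:limit}.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1/2$. Take the path of Section~\ref{sec:path} with $\theta=1/2+\varepsilon$. For real $a,b$ we have $a=\int_0^1(a+b\tau)(4-6\tau)\D\tau$, and so $\int_0^1|a+b\tau|\D\tau\ge|a|/4$. Hence, for $0\le\Delta\le T$,
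\[
\min\{\bar s_{T+\Delta}-\bar s_T,\ \bar s_T-\bar s_{T-\Delta}\}\ge\frac\Delta4\,\big\langle|\Phi(x)+\Psi(y)+\phi T|\big\rangle .
\]
Put $\Delta=4C_0T^\theta$, and choose $T_*\ge1$ so that $\Delta\le T/2$ for $T\ge T_*$. Proposition~\ref{prop:compare} gives $\bar s_{T-\Delta}\le s_T\le\bar s_{T+\Delta}$. The corresponding sets are convex and weak$^*$-compact, so by the separation theorem
\[
\bar D(T-4C_0T^\theta)\subset D(T)\subset\bar D(T+4C_0T^\theta),\qquad T\ge T_* .
\]

Fix a state. The first inclusion shows that $T_\gamma$ is finite. If $T_\gamma>T_*$, it also gives $T-4C_0T^\theta\le\T$ for $T_*\le T<T_\gamma$. Hence $T_\gamma\le2\T$ and $T_\gamma-\T\le4C_0(2\T)^\theta$. If $T_\gamma\le T_*$, then $T_\gamma-\T\le T_*$.

The second inclusion gives $\T\le T+4C_0T^\theta$ for every $T>\max\{T_\gamma,T_*\}$. So if $T_\gamma<\T$, then $\T-T_\gamma\le T_*+4C_0(T_*+\T)^\theta$.
\end{proof}

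\begin{corollary}\label{cor:sharp}
For every $v\in(0,1)$ and $\varepsilon>0$ there is a constant $C$ such that, for all $R\ge1$,
\[
4\pi R+\sqrt R\ \le\ \inf_{|\dot\gamma|\le v}\ \sup_{\B_R}\,T_\gamma\ \le\ 4\pi R+CR^{1/2+\varepsilon}.
\]
One path gives the upper bound for all $R$. On the other hand, for every path there are states with arbitrarily large $\T$ and with $T_\gamma\ge\T+\frac14\sqrt\T$. In particular, no path satisfies the estimate of Theorem~\ref{thm:upper} with an error $o(\sqrt\T)$.
\end{corollary}

\begin{proof}
The two bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and from \eqref{fourpi}. For the states of Theorem~\ref{thm:lower}, \eqref{fourpi} gives $2\pi R\le\T\le4\pi R$. Hence $T_\gamma-\T\ge\sqrt R\ge\frac14\sqrt\T$.
\end{proof}

\begin{remark}
The exponent $1/2$ is thus determined, but we have not proved the upper bound with $\varepsilon=0$. The lower bounds concern the full class of states. They say nothing about the remainder in \cite{LO} for even states and a fixed load.
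\end{remark}

\end{document}
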